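# A Golden-Ratio Bound for Learning Convex Families of Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few exact values can suffice to learn a convex family of bounded $\mathbf R^k$-valued functions under a fixed distribution. Suppose the family contains $N$ functions whose pairwise distances are at least $9/4$ times the permitted error. We show that every Borel learner needs $\log_{\varphi_k}\log N-O(1)$ values, even if it chooses its points adaptively, where $\varphi_k=(k+\sqrt{k^2+4})/2$. For some such families, $\log_{\varphi_k}\log N+O(1)$ adaptively chosen values suffice. The additive constants depend only on $k$ and the error parameter. For real-valued functions the base is the golden ratio.

The proof also determines, to within an additive constant, how many adaptive linear measurements are needed to locate the dominant coordinate of a vector that is sufficiently close to a standard basis vector in $\ell_p$, for $1\le p\le2$.

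## 1. Introduction

An example for a real-valued function contains infinitely many bits. Our subject is how many of them a learner can use.

The question comes from the last theorem of [Natarajan, 1989]. That theorem says that a family of bounded functions is learnable under a fixed distribution exactly when it has a finite cover at every scale, as [Benedek & Itai, 1991] proved for sets. For functions, finite covers are sufficient but not necessary, since one value can spell out the name of the target. The usual response is to add noise to the values; see [Bartlett et al., 1996]. We keep the values exact and assume that the family is convex. The theorem then holds for Borel learners, even those that choose their own points, and we find its best quantitative form for such learners.

Informally, the answer is this. At a fixed accuracy, the largest number $N$ of well-separated functions in a convex family that can be learned from $m$ chosen values satisfies
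$$\log N=\Theta(\varphi_k^{\,m}),\qquad \varphi_k=\frac{k+\sqrt{k^2+4}}2 ,$$
where $k$ is the dimension of the range. For $k=1$, the number of usable bits grows like the Fibonacci numbers.

The closest earlier work is on sparse recovery, where one must find the dominant coordinate of a vector in $\mathbf R^N$ from linear measurements. When the other coordinates are small in $\ell_2$, [Indyk et al., 2011] use $O(\log\log N)$ adaptive measurements, and [Price & Woodruff, 2013] show that this order is necessary. The latter bound the information in $m$ rounds of $k$ measurements by $(Ck)^m$ for an unspecified constant $C$. Convex families lead to the $\ell_1$ problem, in which the adversary is weaker. For it, [Do Ba et al., 2010] and [Kunsch et al., 2024] give lower bounds that grow with $N$ for non-adaptive algorithms, and the second paper leaves the adaptive case open. The sharp bounds of [Kunsch & Wnuk, 2026] are also non-adaptive.

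Our contribution is the exact base of the exponential, for every $k$ and every $p$ between 1 and 2. This fixes the number of rounds to within an additive constant. With one measurement per round, the base is $(1+\sqrt5)/2$ for $\ell_1$ and $(1+\sqrt3)/2$ for $\ell_2$.

Section 2 sets out the learning model. Section 3 introduces the location problem and gives an algorithm for it. Section 4 proves the matching lower bound, which is the main part of the work. Section 5 applies both results to convex families.

## 2. Learning from Exact Values

Logarithms are to base 2 unless marked otherwise, and $|\cdot|$ is the Euclidean norm. All functions are Borel.

**Defn:** A family $F$ of functions from $\mathbf R^k$ to $\mathbf R^k$ is *normalized* if $|f(\xi)|\le1$ for all $f\in F$ and all $\xi$. It is *convex* if it contains all finite convex combinations of its members.

**Defn:** Fix a probability distribution $P$ on $\mathbf R^k$, and let
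$$d(f,g)=\int|f(\xi)-g(\xi)|\,dP(\xi).$$
A subset of $F$ is a *$\delta$-cover* if every member of $F$ is within distance $\delta$ of a member of the subset.

This is the measure of error in Theorem 9 of [Natarajan, 1989]. We give the learner two subroutines for the target $f$. EXAMPLE returns $(\xi,f(\xi))$ with $\xi$ drawn from $P$. VALUE$(\xi)$ returns $f(\xi)$ at a point chosen by the learner.

**Defn:** An algorithm *learns $F$ with error parameter $h$ from $m$ calls* if

(a) it makes at most $m$ calls of the two subroutines, and outputs a function $g$, not necessarily in $F$;

(b) for every target $f\in F$, we have $d(f,g)\le1/h$ with probability at least $1-1/h$.

The family is *finitely learnable* if for every $h$ this can be done with some finite $m$.

Algorithms may be adaptive and randomized, and need not be computable. We assume throughout that they are Borel. That is, each call is a Borel function of the random seed and the earlier answers, and $g(\xi)$ is a Borel function of the seed, the answers and $\xi$. Since $P$ is fixed, VALUE can simulate EXAMPLE.

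Without an assumption on $F$, learnability says nothing about covers. The following example is of a familiar kind.

**Example:** Let $k=1$ and let $P$ be uniform on $[0,1]$. For $n\ge1$ put $f_n(\xi)=\pm(\frac12+2^{-n-1})$, the sign being given by the $n$th binary digit of $\xi$. A single example determines $n$. Yet the functions are pairwise at distance at least $1/2$, so there is no finite $1/5$-cover.

In a convex family, the target can be a mixture in which one function dominates and small amounts of many others obscure its name. The next two sections study this situation.

## 3. Locating a Dominant Coordinate

Let $e_1,\dots,e_N$ be the standard basis of $\mathbf R^N$, and let $[N]=\{1,\dots,N\}$. Fix $k\ge1$, $1\le p\le2$ and $0<\delta\le1/4$.

**Defn:** A vector $x\in\mathbf R^N$ is *dominated by* $J\in[N]$ if $\|x-e_J\|_p\le\delta$. At most one index has this property.

**Defn:** A *probe* is a real $k\times N$ matrix $A$, and its answer is $Ax$. A *locator* makes probes adaptively and then outputs an index. It *succeeds with probability $q$* if, for every $J$ and every $x$ dominated by $J$, it outputs $J$ with probability at least $q$.

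**Defn:** The *growth rate* $\theta=\theta(k,p)$ is the positive root of
$$p\theta^2=(p+k-1)\theta+1. \tag{1}$$

Substitution shows that $4/3\le\theta\le k+1$. Also $\theta(k,1)=\varphi_k$.

Here is the intuition for $k=p=1$. If the candidates for $J$ have been cut to a random fraction $2^{-b_t}$, the wrong ones contribute about $2^{-b_t}$ to the next answer. That answer therefore has $b_t$ reliable bits. But it depends on two unknowns, $J$ and $x_J$, and it reveals only as many bits of $J$ as were already known of $x_J$. Those came from the previous answer. Hence $b_{t+1}=b_t+b_{t-1}$.

The idea of shrinking the candidate set to improve the next measurement is from [Indyk et al., 2011]. To reach the rate $\theta$, we keep a separate estimate of $x_J$ for each candidate.

**Theorem 1:** Let $0<\varepsilon<1$, $\delta\le2^{-12k-20}\varepsilon^4$ and $m\ge1$. If
$$\log N\le\tfrac18\,\theta^m\log(1/\delta),$$
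then some locator succeeds with probability $1-\varepsilon$ using $m$ probes.

**Proof:** Put $\gamma=5k+3+\log(1/\varepsilon)$. For $t\ge0$ put
$$b_t=\tfrac12\theta^{t-1}\log(1/\delta)+t+\gamma+3,\qquad \tau_t=2^{-b_t},\qquad \varepsilon_t=\varepsilon2^{-t-1},\qquad \nu_t=\varepsilon_{t+1}\tau_{t+1}/k .$$

**Algorithm $A_1$**

**begin**

1. Let $W_0=[N]$ and $w_0(j)=1$ for all $j$.
2. For $t=1,\dots,m$:
   - For $i\le k$ and $j\in W_{t-1}$, draw $\omega_i(j)$ independently and uniformly from $[-2,-1]\cup[1,2]$.
   - Make the probe whose answers are $y_i=\sum_{j\in W_{t-1}}x_j/\omega_i(j)$.
   - Let $w_t(j)=y_1\omega_1(j)$.
   - Let $W_t$ consist of the $j\in W_{t-1}$ such that $|w_t(j)-w_{t-1}(j)|\le4\tau_{t-1}$ and $|y_i\omega_i(j)-w_t(j)|\le4\tau_t$ for $2\le i\le k$.
3. Output the least element of $W_m$, or 1 if there is none.

**end**

Let $x$ be dominated by $J$. Give each $j\ne J$ the mass $|x_j|^p+\nu_0^p/(2N)$. Call stage $t$ *good* if

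- $J\in W_t$,
- $|w_t(J)-x_J|\le2\tau_t$, and
- $W_t\setminus\{J\}$ has mass at most $\nu_t^p$.

By the hypothesis on $\delta$,
$$\tau_0\ge\nu_0=\sqrt\delta\,\varepsilon^2\,2^{-5k-9}/k\ge2\delta .$$
So stage 0 is good.

**Claim:** Given any history for which stage $t-1$ is good, stage $t$ is good with probability at least $1-2\varepsilon_t$.

**Proof:** Let $\bar y_i=x_J/\omega_i(J)$, so that $|\bar y_i|\ge1/4$. The difference $y_i-\bar y_i$ has mean zero. Since $p\le2$, its variance is at most $\nu_{t-1}^2$. By Chebyshev's inequality, with probability at least $1-\varepsilon_t$ we have
$$|y_i-\bar y_i|\le\tau_t\quad\text{for all } i. \tag{2}$$
If (2) holds, then $|y_i\omega_i(J)-x_J|\le2\tau_t$ for all $i$. Since $\tau_t\le\tau_{t-1}$, the index $J$ is kept, and its new estimate is accurate enough.

If (2) holds and some $j\ne J$ is kept, then
$$|\bar y_1\omega_1(j)-w_{t-1}(j)|\le8\tau_{t-1},\qquad |\bar y_i\omega_i(j)-\bar y_1\omega_1(j)|\le8\tau_t\quad(2\le i\le k). \tag{3}$$
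We bound the probability of (3) without conditioning on (2). Fix the $\omega_i(J)$ and draw $\omega_1(j),\dots,\omega_k(j)$ in order. Each has density at most $1/2$. The first must fall in an interval of length at most $64\tau_{t-1}$, and each of the others in an interval of length at most $64\tau_t$. So (3) has probability at most
$$\pi_t=32^k\tau_{t-1}\tau_t^{k-1}.$$
By Markov's inequality, with probability at least $1-\varepsilon_t$ the indices satisfying (3) have mass at most $\nu_{t-1}^p\pi_t/\varepsilon_t$.

This quantity is at most $\nu_t^p$ provided that
$$(p+k-1)b_t+b_{t-1}-pb_{t+1}\ \ge\ 5k+p+1+t+\log(1/\varepsilon).$$
On the left the powers of $\theta$ cancel by (1). What remains is $(k-1)(t+\gamma+3)+t+\gamma+2-p$, which is at least $t+\gamma$. The right side is at most $t+\gamma$. ∎

Stage $m$ is therefore good with probability at least $1-\varepsilon$. Since $\theta^m-1\ge\theta^m/4$,
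$$\nu_m/\nu_0=4^{-m}\delta^{(\theta^m-1)/2}\le1/(4N).$$
Thus $\nu_m^p$ is smaller than the mass of any single index, and a good final stage has $W_m=\{J\}$. ∎

## 4. Limits on Location

We now show that the rate $\theta$ cannot be exceeded. Let
$$\Delta=\Big\{x\in\mathbf R^N:\ x_j\ge0\text{ for all }j,\ \sum_jx_j\le1\Big\}.$$

**Theorem 2:** For each $k$ there is a constant $C_k$ with the following property. Let $1\le p\le2$, $0<\delta\le1/4$, $0<q\le1$ and $m\ge1$. If a Borel locator succeeds with probability $q$ using $m$ probes, then
$$\log N\le C_k\,\theta^m\log\frac2{q\delta}.$$
For $p=1$, this holds even if the locator is required to succeed only on vectors in $\Delta$.

As in [Price & Woodruff, 2013], we bound the progress made in each round. The use of a random perturbation to limit the precision of real answers appears in [Do Ba et al., 2010], and perturbations on a few random coordinates appear in [Kunsch et al., 2024].

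We use one such perturbation for each round, and follow two quantities. The first bounds what has been learned about the whole vector. The second bounds what has been learned once the dominant coefficient is averaged out. The gap between them produces equation (1).

**Proof:** We refer to the last sentence of the theorem as the *nonnegative case*, and to the rest as the *signed case*.

*The parameters.* Let $\ell=\log(2/(q\delta))$, so that $\ell\ge3$. For a constant $c\ge2$ to be chosen, define $K_{-1}=K_0=0$ and
$$pK_t=(p+k-1)K_{t-1}+K_{t-2}+c\ell(2t-1)\qquad(t\ge1).$$
Then $2\le K_1\le K_2\le\cdots$. Summing the recurrence gives
$$pK_t=k\sum_{i<t}K_i-K_{t-1}+c\ell t^2. \tag{4}$$
By (1), the ratio $K_t/\theta^t$ exceeds a convex combination of the two preceding ratios by at most $c\ell(2t-1)(3/4)^t$. These excesses sum to $21c\ell$, so
$$K_t\le21c\ell\,\theta^t. \tag{5}$$
Put
$$H_t=(K_t+2)(2K_t+6)^k,\qquad L_t=\prod_{i=1}^tH_i2^{kK_i},\qquad L'_t=\frac8\delta\,2^{-K_t}L_t .$$
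We choose $c$, depending only on $k$, so that for all $t\ge1$
$$\sum_{i=1}^t\log H_i+\log\frac{16k}{q\delta^3}+3(t+2)\ \le\ c\ell t^2. \tag{6}$$
This is possible because (5) gives $\log H_i\le(k+1)\log\big(48c\ell(k+1)^i\big)$. The left side of (6) is then at most $(1+\log c)\ell t^2$ times a constant depending only on $k$.

*The random vector.* We build $x$ from *atoms*. There is an atom 0, and for $t=1,\dots,m$ there is a group $G_t$ of
$$s_t=\big\lfloor(\delta\,2^{K_t-t-2})^p\big\rfloor$$
further atoms. Each atom $\alpha$ has a position $j_\alpha$, uniform on $[N]$, and a weight $u_\alpha$. All positions and weights are independent.

The weight $u_0$ is uniform on $[1-\delta/2,\,1-\delta/4]$. The weights in $G_t$ are uniform on an interval of length $2^{-K_t}$. This interval is centred at 0 in the signed case, and has left endpoint 0 in the nonnegative case. Let
$$x=\sum_\alpha u_\alpha e_{j_\alpha},\qquad J=j_0 .$$
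If all positions are distinct, then
$$\|x-e_J\|_p\le\delta/2+\sum_ts_t^{1/p}2^{-K_t}\le\delta/2+\delta/4,$$
and so $x$ is dominated by $J$. In the nonnegative case we also have $x\in\Delta$.

There are at most $2^{2K_m+1}$ atoms, so two positions coincide with probability at most $2^{4K_m+1}/N$. We may therefore fix the locator's seed so that
$$\Pr\{\text{output}=J\}\ge q-2^{4K_m+1}/N. \tag{7}$$

*The bookkeeping.* We compute the answers to the probes from a growing record. After round $t$, the record $R_t$ determines a set $W_t\subseteq[N]$, a vector $g_t\in\mathbf R^N$, vectors $v_t(j)\in\mathbf R^N$ for $j\in W_t$, and the first $t$ answers.

An atom is *live* after round $t$ if it belongs to $\{0\}\cup G_{t+1}\cup\dots\cup G_m$ and its position is in $W_t$. Let $\Lambda_t$ be the set of live atoms. The record will show which atoms are live, but will contain neither their positions nor their weights. Initially the record is empty, $W_0=[N]$, $g_0=0$ and $v_0(j)=e_j$.

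**Round $t$**

**begin**

1. Let $A$ be the probe that the locator makes after the earlier answers. Put $a(j)=Av_{t-1}(j)$ for $j\in W_{t-1}$.

2. Record the positions of the atoms of $G_t\cap\Lambda_{t-1}$, and let $S$ be the set of these positions. Let $r\le k$ be the dimension of the span of $\{a(j):j\in S\}$. Choose $B\subseteq S$ of size $r$ so that the vectors $a(b)$, $b\in B$, span a parallelepiped of the largest $r$-dimensional volume. Break ties by a fixed ordering of the subsets of $[N]$. For each $b\in B$, call the first atom of $G_t$ at position $b$ a *pivot*, and write $U_b$ for its weight.

3. If $a(j)=\sum_{b\in B}c_b(j)a(b)$, let $\sigma(j)=\max_b|c_b(j)|$, an empty maximum being 0. If $a(j)$ is outside the span, let $\sigma(j)=\infty$.

4. Receive and record a *message* $(\kappa,z)$. Here $\kappa\in\{0,1,\dots,\lceil K_t\rceil\}$, and $z$ lies in the cube
$$Q_\kappa=\{z\in\mathbf R^B:\ |z_b|\le(K_t+3)2^{-\kappa}\text{ for all }b\}.$$

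5. Let $W_t=\{j\in W_{t-1}:\sigma(j)\le2^{-\kappa}\}$. Let $O$ be the set of atoms of $\Lambda_{t-1}\setminus\Lambda_t$ that are not pivots. Record their positions and weights.

6. Put
$$g_t=g_{t-1}+\sum_{\alpha\in O}u_\alpha v_{t-1}(j_\alpha)+\sum_{b\in B}z_bv_{t-1}(b),\qquad v_t(j)=v_{t-1}(j)-\sum_{b\in B}c_b(j)v_{t-1}(b).$$
Give the locator the answer $Ag_t$.

**end**

Replacing $a(b)$ by $a(j)$ multiplies the volume in step 2 by $|c_b(j)|$. Hence $\sigma(j)\le1$ for all $j\in S$. This is the standard property of bases of maximum volume; see [Awerbuch & Kleinberg, 2004]. When $r=0$, the cube is a single point, to which we give volume 1.

We supply the messages in two ways.

In a *true round*, $\kappa$ is the largest permitted integer with $\sigma(J)\le2^{-\kappa}$, and
$$z_b=U_b+\sum_{\alpha\in\Lambda_t}u_\alpha c_b(j_\alpha). \tag{8}$$
A true round *halts* if $\sigma(J)>1$ or if $z\notin Q_\kappa$.

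In a *mock round*, $\kappa$ is drawn uniformly, and then $z$ is drawn uniformly from $Q_\kappa$, using fresh randomness.

The *true run* consists of true rounds, and the *mock run* of mock rounds. Let $E_t$ be the event that the true run completes $t$ rounds without halting.

**Claim 1:** On $E_t$, atom 0 is live after round $t$, and the first $t$ answers are the correct answers for $x$.

**Proof:** The choice of $\kappa$ keeps $J$ in $W_t$. We also have
$$x=g_t+\sum_{\alpha\in\Lambda_t}u_\alpha v_t(j_\alpha).$$
This holds for $t=0$, and it passes from $t-1$ to $t$ on eliminating the $U_b$ by means of (8). For the probe $A$ of round $t$ and every $j\in W_t$, we have $Av_t(j)=0$. Hence $Ax=Ag_t$. ∎

**Claim 2:** In the mock run, given $R_t$, the positions and weights of the live atoms are independent. The positions are uniform on $W_t$, and the weights have their original distributions.

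**Proof:** Use induction on $t$. Given $R_{t-1}$, the message and the set $W_t$ depend only on the positions in $G_t$ and on fresh randomness. Every other atom of $\Lambda_{t-1}$ is either recorded or conditioned only on having its position in $W_t$. ∎

Define the *view* $V_t$ to be $R_t$ together with the positions and weights of the atoms of $\Lambda_t$. The weights of the pivots of rounds $1,\dots,t$ are not part of $V_t$. When atom 0 is live, a true round is a deterministic operation on the preceding view. The next claim is the central step.

**Claim 3:** For every nonnegative Borel function $\psi$,
$$\mathbf E_{\rm true}\big[\psi(V_t)\,\mathbf 1_{E_t}\big]\le L_t\,\mathbf E_{\rm mock}\big[\psi(V_t)\big].$$
If $\psi$ does not depend on $u_0$ whenever atom 0 is live, the same holds with $L'_t$ in place of $L_t$.

**Proof:** For $t=0$ the two runs agree, and $L_0=1\le L'_0$.

Let $t\ge1$. Define $\psi^*(V_{t-1})$ to be the value of $\psi$ after a true round is applied to $V_{t-1}$. Take it to be 0 if atom 0 is not live or if the round halts. By the first assertion for $t-1$,
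$$\mathbf E_{\rm true}\big[\psi(V_t)\mathbf 1_{E_t}\big]\le L_{t-1}\,\mathbf E_{\rm mock}\big[\psi^*(V_{t-1})\big].$$
It remains to compare one true round with one mock round, both performed after $t-1$ mock rounds.

Condition on $R_{t-1}$ and on the positions in $\Lambda_{t-1}$. We may assume that atom 0 is live and $\sigma(J)\le1$, since otherwise $\psi^*=0$. The pivots and the true value of $\kappa$ are now fixed. Condition also on all weights in $\Lambda_{t-1}$ other than those of the pivots. Then $V_t$ is the same function of the message in both kinds of round.

The mock message has density at least $2^{\kappa r}/H_t$ on $\{\kappa\}\times Q_\kappa$. By Claim 2 and (8), the true $z$ is uniform on a cube of side $2^{-K_t}$, so its density is at most $2^{K_tr}$. On $\{\kappa\}\times Q_\kappa$, the ratio of the true density to the mock density is therefore at most
$$H_t\,2^{(K_t-\kappa)r}\le H_t\,2^{kK_t}. \tag{9}$$
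This proves the first assertion.

For the second, we do not condition on $u_0$. With the true value of $\kappa$, atom 0 stays live, so $\psi(V_t)$ is still a function of $z$ alone. There are two cases.

If $\kappa=\lceil K_t\rceil$, the left side of (9) still bounds the ratio, and it is at most $H_t$.

If $\kappa<\lceil K_t\rceil$, then some $b\in B$ has $|c_b(J)|>2^{-\kappa-1}$. For each fixed value of $U_b$, equation (8) expresses $z$ as an affine function of $u_0$ and the other $r-1$ pivot weights. The determinant of this map has absolute value $|c_b(J)|$. Since $u_0$ has density $4/\delta$, the true $z$ has density at most
$$\frac4\delta\,2^{\kappa+1}\,2^{K_t(r-1)},$$
and this bound survives averaging over $U_b$. The ratio of the densities is then at most $(8/\delta)H_t2^{(K_t-\kappa)(r-1)}$.

In both cases the ratio is at most $(8/\delta)H_t2^{(k-1)K_t}$, which equals $L'_t/L_{t-1}$. ∎

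**Claim 4:** The true run halts in round $t$ because $\sigma(J)>1$ with probability at most $q2^{-t-2}$.

**Proof:** We first bound the corresponding probability in the mock run, by the familiar leave-one-out argument; see [Gärtner & Welzl, 2001].

Condition on $R_{t-1}$. Suppose that atom 0 and exactly $n$ atoms of $G_t$ are live. By Claim 2, their $n+1$ positions are independent and identically distributed. Let $B^*$ be the set that the rule of step 2 would choose from $S\cup\{J\}$. If $B^*\subseteq S$, then $B=B^*$ and $\sigma(J)\le1$. Otherwise atom 0 is the only one of the $n+1$ atoms at some position of $B^*$. At most $k$ of the atoms can have this property. So $\sigma(J)>1$ has conditional probability at most $k/(n+1)$.

Next,
$$\mathbf E_{\rm mock}\left[\frac{\mathbf 1\{0\in\Lambda_{t-1}\}}{n+1}\right]\le\frac1{s_t+1}. \tag{10}$$
To see this, note that the mock run never reads $u_0$ while atom 0 is live. The left side is thus unchanged if $u_0$ is drawn like a weight of $G_t$. The $s_t+1$ atoms of $\{0\}\cup G_t$ are then independent and identically distributed, and rounds $1,\dots,t-1$ treat them symmetrically. The random variable in (10) has an analogue for each of these atoms, and the analogues sum to at most 1. This gives (10).

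The event that atom 0 is live and $\sigma(J)>1$ is determined by $R_{t-1}$ and the live positions. The second assertion of Claim 3 therefore bounds the probability in question by $kL'_{t-1}/(s_t+1)$. By (4), the logarithm of this number is at most
$$-c\ell t^2+\sum_{i<t}\log H_i+\log\frac{8k}\delta+p\log\frac1\delta+p(t+2).$$
By (6), this is at most $\log q-t-2$. ∎

**Claim 5:** The true run halts in round $t$ because $z\notin Q_\kappa$ with probability at most $q2^{-t-2}$.

**Proof:** In (8) we have $|U_b|\le2\cdot2^{-\kappa}$ and $|u_0c_b(J)|\le2^{-\kappa}$. So $z\notin Q_\kappa$ requires $|Z_b|>K_t2^{-\kappa}$ for some $b$, where
$$Z_b=\sum_{\alpha\in\Lambda_t\setminus\{0\}}u_\alpha c_b(j_\alpha).$$
In the nonnegative case this is impossible, because the weights sum to at most 1.

In the signed case, apply a true round after $t-1$ mock rounds, and condition on $R_{t-1}$ and the live positions. By Claim 2, the terms of $Z_b$ are independent with mean zero. The squared lengths of their ranges sum to at most
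$$4^{-\kappa}\sum_is_i4^{-K_i}\le4^{-\kappa}\sum_is_i2^{-pK_i}\le4^{-\kappa}.$$
The inequality of [Hoeffding, 1963] says that a sum of independent mean-zero terms exceeds $\lambda$ in absolute value with probability at most $2e^{-2\lambda^2/D}$, where $D$ is the sum of the squared lengths of the ranges. So the round halts for this reason with probability at most $2ke^{-2K_t^2}\le2k\,2^{-3K_t}$.

By Claim 3, the probability in the true run is at most $2kL_{t-1}2^{-3K_t}$. By (4),
$$\log L_{t-1}\le3K_t-c\ell t^2+\sum_{i<t}\log H_i ,$$
and (6) gives the claim. ∎

We can now finish the proof of the theorem. By Claims 4 and 5, the true run halts with probability at most $q/2$.

As long as atom 0 is live, the mock run gives the same answers as it would if atom 0 were absent. The output of a run without atom 0 is independent of $J$. So the probability that the mock run ends with atom 0 live and with output $J$ is at most $1/N$. Claims 1 and 3 now give
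$$\Pr\{\text{output}=J\}\le q/2+L_m/N.$$
Comparing with (7),
$$N\le\frac2q\left(L_m+2^{4K_m+1}\right).$$
By (6) and (4),
$$\log L_m\le k\sum_{i\le m}K_i+c\ell m^2\le k\sum_{i\le m}K_i+2K_m .$$
By (5) and $\theta\ge4/3$, this is at most $(84k+42)c\ell\theta^m$. Hence $\log N\le C_k\ell\theta^m$ for a constant $C_k$ depending only on $k$. ∎

The two theorems together settle the location problem for small $\delta$.

**Corollary 1:** Let $1\le p\le2$, $0<\varepsilon\le1/2$, $\delta\le2^{-12k-20}\varepsilon^4$ and $N\ge1/\delta$. The least number of probes with which a Borel locator can succeed with probability $1-\varepsilon$ is
$$\log_\theta\frac{\log N}{\log(1/\delta)}+O(1),$$
where the implied constant depends only on $k$.

**Proof:** The upper bound is Theorem 1. For the lower bound, take $q=1/2$ in Theorem 2 and use $\log(4/\delta)\le2\log(1/\delta)$. Since $\theta\ge4/3$, constant factors in $\log N$ become additive constants in $m$. ∎

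## 5. Learning Convex Families

We return to the model of Section 2. One value of an $\mathbf R^k$-valued function acts as one probe, and convex combinations correspond to $p=1$.

**Theorem 3:** Let $k\ge1$, $h\ge4$ and $N\ge4$.

(a) Let $P$ be any distribution. Let $F$ be a normalized convex family of functions from $\mathbf R^k$ to $\mathbf R^k$ containing $N$ functions at pairwise distance at least $9/(4h)$. If a Borel algorithm learns $F$ with error parameter $h$ from $m\ge1$ calls, then
$$m\ \ge\ \log_{\varphi_k}\log N-\log_{\varphi_k}\log h-C'_k,$$
where $C'_k$ depends only on $k$.

(b) There are a distribution $P$ and a family $F$ as in (a) such that $F$ can be learned with error parameter $h$ from at most
$$\log_{\varphi_k}\log N+C_{k,h}$$
calls of VALUE, by a Borel algorithm whose output lies in $F$. Here $C_{k,h}$ depends only on $k$ and $h$.

**Proof:** (a) Let $f_1,\dots,f_N$ be the separated functions, and let $f_0$ be any member of $F$. For $x\in\Delta$ put
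$$f_x=f_0+\sum_jx_j(f_j-f_0).$$
This function is in $F$ by convexity. Its value at $\xi$ can be computed from one probe of $x$, namely the matrix with columns $f_j(\xi)-f_0(\xi)$. A locator can therefore simulate the learner on $f_x$, obtain its output $g$, and return the least index $j$ that minimizes $d(g,f_j)$.

Take $p=1$ and $\delta=1/(20h)$. If $x\in\Delta$ is dominated by $J$, then
$$d(f_x,f_J)\le2\|x-e_J\|_1\le1/(10h).$$
Whenever the learner succeeds, $d(g,f_J)\le11/(10h)<9/(8h)$, and so the locator returns $J$. The nonnegative case of Theorem 2, with $q=1/2$, gives
$$\log N\le C_k\varphi_k^{\,m}\log(80h).$$
Taking logarithms proves (a).

(b) As the domain, take the set of $k\times N$ matrices whose columns have Euclidean norm at most 1. Any two uncountable Borel subsets of Euclidean spaces are Borel isomorphic, so we may identify this domain with $\mathbf R^k$. Under $P$, let the entries of the first row be independent and uniform on $[-1,1]$, and let the other rows be zero. Put $\rho=17/(5h)$ and
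$$F=\{f_x:x\in\Delta\},\qquad f_x(A)=\rho Ax.$$
The family is convex, and it is normalized since $\rho\le1$. For $i\ne j$,
$$d(f_{e_i},f_{e_j})=2\rho/3>9/(4h).$$
By the Cauchy–Schwarz inequality,
$$d(f_x,f_{x'})\le\rho\,\|x-x'\|_2/\sqrt3. \tag{11}$$
After rescaling, any probe of $x$ is one call of VALUE.

Let $\varepsilon=1/(2h)$, $\delta=2^{-12k-20}\varepsilon^4$, $\beta=\delta/8$ and $T=\lceil1/(\varepsilon\beta^2)\rceil$.

**Learning Algorithm $A_2$**

**begin**

1. Assign each index independently and uniformly to one of $T$ classes.
2. With $T$ calls, find the sum of the coordinates of $x$ in each class. Let $S$ be a class with the largest sum $\mu$. If $\mu=0$, output the zero function and stop.
3. Let $x'$ agree with $x/\mu$ on $S$ and be zero elsewhere. Run $A_1$ on $x'$ with $p=1$ and $m=\lceil\log_{\varphi_k}\log N\rceil$. Let $j$ be its output.
4. With one more call, find $x_j$. Output $f_{x_je_j}$.

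**end**

The algorithm makes at most $T+m+1$ calls, and $T$ depends only on $k$ and $h$. If $\mu=0$, its output is exact, so assume $\mu>0$.

**Claim:** With probability at least $1-\varepsilon$, the sum in every class exceeds the largest coordinate in that class by at most $\beta$.

**Proof:** Let $Y$ be the sum of $x_ix_{i'}$ over ordered pairs of distinct indices in the same class. Then $\mathbf EY\le1/T$. A class with sum $s$ and largest coordinate $a$ contributes at least $s^2-sa\ge(s-a)^2$ to $Y$. By Markov's inequality, $Y>\beta^2$ with probability at most $\varepsilon$. ∎

Let $M$ be the largest coordinate of $x$. If $M\le1/4$, then whatever index $j$ is returned,
$$\|x-x_je_j\|_2^2\le\|x\|_2^2\le M\le1/4.$$

Suppose that $M>1/4$ and that the event of the Claim occurs. Let $J$ index a largest coordinate in $S$. Then $\mu\ge M$ and $x_J\ge\mu-\beta$, so
$$\|x'-e_J\|_1=2(\mu-x_J)/\mu\le8\beta=\delta.$$
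Since $\log(1/\delta)\ge8$, Theorem 1 applies, and $j=J$ with probability at least $1-\varepsilon$. In that event,
$$\|x-x_Je_J\|_2^2\le M(1-x_J)\le M(1-M+\beta)\le(1+\beta)^2/4.$$

In either case, (11) shows that with probability at least $1-2\varepsilon=1-1/h$ the error is at most
$$\frac{\rho(1+\beta)}{2\sqrt3}<\frac1h .$$
This proves (b). ∎

Part (b) shows that no better bound in terms of $N$ holds for all convex families. A particular family may of course need many more calls. Part (a) also supplies the necessity half of Theorem 9 of [Natarajan, 1989] under the added assumption of convexity.

**Corollary 2:** A normalized convex family is finitely learnable under $P$ by Borel algorithms if and only if it has a finite $\delta$-cover for every $\delta>0$. This holds whether or not VALUE is available.

**Proof:** (If) This is the usual argument. Take a $1/(4h)$-cover of finite size $n$. By Hoeffding's inequality, $O(h^2\log(2hn))$ calls of EXAMPLE estimate the distance from the target to every member of the cover to within $1/(4h)$, with probability at least $1-1/h$. The member with the least estimate is then within $3/(4h)$ of the target.

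(Only if) Choose $h\ge4$ with $9/(4h)\le\delta$. By Theorem 3(a), subsets of $F$ with pairwise distances at least $9/(4h)$ have bounded size. A largest such subset is a $\delta$-cover. ∎
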